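# Fast and Instance-Optimal Hypothesis Selection under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simple hypothesis selection under $(\varepsilon,\delta)$-differential privacy: the samples come from one of $m$ known distributions, and a private algorithm must say which. We characterize the sample complexity of every finite class, up to universal constants. For $\varepsilon\le1$ and $k\approx\log(1/\delta)/\varepsilon$, it is the sum of two terms. One is an explicit function of pairwise divergences. The other is the number of samples that a *non-private* procedure needs to list $e^k$ hypotheses containing the truth with probability $1-e^{-k}$. A similar characterization holds for $\varepsilon>1$. The optimal algorithm is a tournament of clamped and trimmed likelihood-ratio tests. After data-independent preprocessing, its expected running time is linear in $m$. The lower bound rests on a reverse hypercontractive inequality for subsampling. As an application, we obtain a formula in one-sample divergences that is tight up to $\tilde O(\log\log m)$.

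## 1. Introduction

In simple hypothesis selection, we receive $n$ samples from an unknown member of a known class $\mathcal H=\{H_1,\dots,H_m\}$ and must identify that member. When the samples describe individuals, the answer should also be differentially private.

For $m=2$, Canonne et al. (2019) found the optimal private sample complexity of every instance. For larger $m$, a sequence of works (Bun et al., 2021; Aden-Ali et al., 2021; Asi et al., 2024) led to the bound $O(\log m/\Delta_\varepsilon)$, where $\Delta_\varepsilon$ is the smallest clamped divergence between two hypotheses. Asi & Chen (2026) attained this bound in time $O(mn)$ and showed that it is tight for some classes under pure privacy. They single out instance-optimality for general $m$ as the main remaining goal.

The gap is widest under approximate privacy, where the dependence on $m$ can vanish altogether. Here the pairwise divergences do not determine the answer, even together with the non-private sample complexity (Proposition 5.2). We therefore ask: what determines the $(\varepsilon,\delta)$-private sample complexity of a given class, and can a fast algorithm attain it?

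### 1.1. Our results

**A characterization for every class.** Let $k\approx\log(1/\delta)/\varepsilon$ be the number of samples that must change before a private algorithm can completely change its answer. For $\varepsilon\le1$, Theorem 4.1 shows that the optimal sample complexity is

$$\Theta\big(\mathrm{Pair}+\mathrm{List}(e^k,e^{-k})\big).$$

The term $\mathrm{Pair}$ is given explicitly in (2). The term $\mathrm{List}(\ell,\eta)$ is the non-private sample complexity of producing $\ell$ candidates that miss the truth with probability at most $\eta$. The constants are universal, and the theorem also covers $\varepsilon>1$. The list term is trivial when $k\ge\log m$, so the main difficulty lies in large classes.

**A linear-time optimal algorithm.** We show that every class has an optimal algorithm in the private tournament framework of Asi & Chen (2026). In each match, a trimmed likelihood-ratio test decides the outcome if it finds overwhelming evidence. Otherwise, a clamped test decides, with a clamping level adapted to the pair. The true hypothesis wins every match, but by very unequal margins. We give a private algorithm that finds such a winner with $O(m)$ expected queries.

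**Lower bounds.** We show that any private algorithm with constant error yields a list decoder with error $e^{-k}$, using a constant factor more samples. The decoder lists the answers that the algorithm gives with non-negligible probability on a random half of the data. For small $\varepsilon$, the error $e^{-k}$ is far below $\delta$.

**An explicit formula.** The list term is defined operationally, and we do not have a closed form for it up to constants. Theorem 5.1 replaces it by a formula in Rényi divergences at the cost of a factor $\tilde O(\log\log m)$.

*Table 1.* Simple hypothesis selection under $(\varepsilon,\delta)$-DP, for $\varepsilon\le1$ and constant error. Times exclude data-independent preprocessing.

| Result | Sample complexity | Time | Optimal for |
|---|:-:|:-:|:-:|
| Clamped test (Canonne et al., 2019) | $O(1/\Delta_\varepsilon)$ | $O(n)$ | $m=2$ |
| $T$-mechanism (Asi et al., 2024) | $O(\log m/\Delta_\varepsilon)$ | $O(m^2n)$ | some classes |
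| Linear scan (Asi & Chen, 2026) | $O(\log m/\Delta_\varepsilon)$ | $O(mn)$ | some classes |
| This work (Theorem 4.1) | $\Theta(\mathrm{Pair}+\mathrm{List}(e^k,e^{-k}))$ | $O(mn)$ expected | every class |

### 1.2. Other related work

The closest result under approximate privacy is an upper bound of Bun et al. (2021). It replaces $\log m$ by the VC dimension of the Scheffé sets and the logarithm of the number of hypotheses near the truth. Sample-and-aggregate (Nissim et al., 2007) gives $O(k)$ times the non-private sample complexity. Afzali et al. (2026) extend that approach to all learnable distribution classes. Acharya et al. (2021) develop general private lower bounds, with a Fano inequality for pure privacy. Hillebrand et al. (2026) study the margins needed for private voting. Fast agnostic selection, which we do not address, is studied by Aliakbarpour et al. (2025) with privacy and by Kale et al. (2026) without it.

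We build on several known ideas. The clamped test is due to Canonne et al. (2019), and Lemma 4.6 is a functional counterpart of their coupling argument. Our truncated weights are in the spirit of stability-based selection (Dwork & Lei, 2009). Acharya et al. (2018) used random pivots for non-private selection. Odds thresholds for list decoding go back to Forney (1968), and Appendix B adapts the bounds of Gallager (1965) and Shannon et al. (1967). Lemma 4.7 follows the tensorization scheme of reverse hypercontractivity (Mossel et al., 2013).

## 2. Problem Setting

**Private Hypothesis Selection** The class $\mathcal H$ consists of $m\ge2$ distinct distributions on $\mathcal X$, identified with their densities under a common measure. We write $\Pr_i$ and $\mathbb E_i$ when the samples are i.i.d. from $H_i$.

**Definition 2.1** (Differential privacy; Dwork et al., 2006)**.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for every event $E$ and all $x,x'\in\mathcal X^n$ differing in one entry.

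**Definition 2.2** (Sample complexity)**.** $\mathrm{SC}$ is the least $n$ for which some $(\varepsilon,\delta)$-DP algorithm on $n$ samples has $\Pr_i[\mathcal A\ne i]\le\beta$ for all $i$.

Throughout, $\varepsilon>0$, $0<\beta\le1/4$ and $0<\delta\le\min\{1,\varepsilon\beta\}$. We set

$$L:=\log\Big(1+\frac{e^\varepsilon-1}{\delta}\Big),\quad k:=\frac L\varepsilon,\quad h_r:=\log\frac r\beta,\quad \lambda(h):=\max\Big\{\varepsilon,\frac hk\Big\}.\tag{1}$$

Then $L\ge\log(1/\beta)$, $k\ge1$, and $h/\lambda(h)=\min\{h/\varepsilon,k\}$.

**Definition 2.3** (Pairwise term)**.** Following Asi et al. (2024), let $D_\lambda(P,Q):=\int(P-Q)\,[\log(P/Q)]_{-\lambda}^{\lambda}$. Define

$$\mathrm{Pair}:=\max_{i}\ \max_{\emptyset\ne S\subseteq[m]\setminus\{i\}}\ \frac{h_{|S|}}{\max_{j\in S}D_{\lambda(h_{|S|})}(H_i,H_j)}.\tag{2}$$

For each size $r$, the best $S$ consists of the $r$ nearest neighbors of $H_i$. The ratio $D_\lambda/\lambda$ is continuous and non-increasing in $\lambda$, and is at most 2. Hence $D_{\lambda(h)}/h$ is non-increasing in $h$, and

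$$\min\{h_{m-1}/\varepsilon,\,k\}\le2\,\mathrm{Pair}.\tag{3}$$

**Definition 2.4** (List term)**.** $\mathrm{List}(\ell,\eta)$ is the least $n\ge1$ for which some randomized procedure, not necessarily private, maps $n$ samples to a set $\Lambda\subseteq[m]$ with $|\Lambda|\le\ell$ and $\Pr_i[i\notin\Lambda]\le\eta$ for all $i$.

Thus $\mathrm{List}(1,\beta)$ is the non-private sample complexity. If a test has error at most $\eta\le1/4$, then by the Chernoff bound the most frequent answer in $R$ independent runs has error at most

$$(4\eta(1-\eta))^{R/2}\le\eta^{R/10}.\tag{4}$$

**Notation** For $a\le b$, let $[x]_a^b:=\max\{a,\min\{x,b\}\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. A function has *sensitivity* $c$ if changing one sample changes it by at most $c$. For matrices this is meant entrywise. Density evaluations and arithmetic operations take unit time.

## 3. Private Tournament

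We use the model of Asi & Chen (2026), with the opposite sign convention. A *tournament* is an anti-symmetric $m\times m$ matrix $M$ of sensitivity 1, accessed by entry queries. The entry $M(i,j)$ is the margin by which $i$ defeats $j$.

Their linear scan needs a margin of order $\log(m/\beta)/\varepsilon$ against every opponent. With the optimal number of samples, we will only have the graded margins

$$\mu_r:=20\min\{h_r/\varepsilon,\,k\},\qquad r=1,\dots,m-1.$$

Call $i^*$ a *clear winner* if its opponents can be ordered as $j_1,\dots,j_{m-1}$ with $M(i^*,j_r)\ge\mu_r$. Equivalently, for each $r$, fewer than $r$ opponents have $M(i^*,j)<\mu_r$.

Our algorithm gives each player a random priority. A narrow win is penalized heavily only when the opponent comes early in this order, and the few close opponents of $i^*$ are unlikely to do so. To avoid computing all the weights, we bound them using random pivots and then apply rejection sampling.

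---

**Algorithm 1** Random-Priority Tournament

$\tau\leftarrow\delta/(3(e^\varepsilon-1))$. Draw $u_1,\dots,u_m$ i.i.d. uniform on $(0,1)$. Define $w_\perp:=1$ and, evaluated only on demand,

$$w_i:=\min_{j\ne i}\Big\{\max\{u_j,\tau\}^2\,e^{\frac\varepsilon2\max\{M(i,j),0\}}\Big\}-\tau^2.$$

*// Prune*

1. $R\leftarrow[m]$.
2. **While** $R\ne\emptyset$:
   - Remove from $R$ the player $j$ with the smallest $u_j$. It is the new pivot.
   - If there was a previous pivot $c$, set $\bar w_c\leftarrow u_j^2$. In either case, set $c\leftarrow j$.
   - Remove from $R$ every $i$ with $M(i,j)\le0$, and set $\bar w_i\leftarrow u_j^2$.

*// Rejection Sampling*

3. $\bar w_c\leftarrow w_c$ and $\bar w_\perp\leftarrow1$.
4. **Repeat:** draw $i\in[m]\cup\{\perp\}$ with probability $\propto\bar w_i$, and **return** it with probability $w_i/\bar w_i$.

---

**Theorem 3.1** (Random-priority tournament)**.** *Algorithm 1 has the following guarantees.*

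- *Privacy: Its output is $(\varepsilon,\delta)$-DP.*
- *Utility: If $i^*$ is a clear winner, it is returned with probability at least $1-\beta/2$.*
- *Efficiency: It makes at most $9m$ queries and $O(m)$ other operations in expectation.*

Whenever the algorithm sets $\bar w_i=u_j^2$, we have $M(i,j)\le0$. This includes the case where $i$ is the previous pivot, because $j$ survived against it. Hence $0\le w_i\le\bar w_i$, and given $u$, the output has probability proportional to $w$. All three guarantees use the next claim.

**Claim 3.2.** *For every $M$, we have $\mathbb E\,|\{i\in[m]:w_i>0\}|\le3/\tau$ and $\mathbb E\sum_{i\in[m]\setminus\{c\}}\bar w_i\le5$, where $c$ is the last pivot.*

*Proof.* Let $R_t$ be the set $R$ after all pivots with priority at most $t$ have been processed. Given the history up to time $t$, the priorities in $R_t$ are i.i.d. uniform on $(t,1)$. The next pivot therefore arrives at rate $|R_t|/(1-t)$ and is uniform in $R_t$. In every pair, at least one player would remove the other, so the pivot removes at least $|R_t|/2$ players on average, counting itself. Thus $y(t):=\mathbb E|R_t|$ satisfies $y'\le-\mathbb E|R_t|^2/2\le-y^2/2$, which gives $y(t)\le2/t$.

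Apart from $R_t$ and the current pivot, every player $i$ has been assigned $\bar w_i=u_j^2$ for some $j$ with $u_j\le t$ and $M(i,j)\le0$. For $t=\tau<1$, such players have $w_i=0$. The first bound follows from $2/\tau+1\le3/\tau$. The second expectation is at most $\int_0^12t\,(2/t+1)\,dt=5$. □

*Proof of Theorem 3.1. Privacy:* Fix $u$, and let $w,w'$ be the weights for neighboring datasets. Let $Z,Z'\ge1$ be their totals, and let $s,s'$ count the players with positive weight. Put $\gamma:=(e^{\varepsilon/2}-1)\tau^2$. Since $w_i+\tau^2\le e^{\varepsilon/2}(w_i'+\tau^2)$, every event $E$ has $w(E)\le e^{\varepsilon/2}w'(E)+\gamma s$. By symmetry, $Z'\le e^{\varepsilon/2}Z+\gamma s'$. Therefore

$$\frac{w(E)}Z\le e^{\varepsilon/2}\frac{w'(E)}{Z'}\cdot\frac{Z'}Z+\gamma s\le e^\varepsilon\frac{w'(E)}{Z'}+e^{\varepsilon/2}\gamma s'+\gamma s.$$

Average over $u$. By Claim 3.2, the last two terms contribute at most $3\tau(e^\varepsilon-1)=\delta$.

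*Utility:* A clear winner defeats everyone, so it is the last pivot. With probability at least $1-\beta/4$, we have $u_{j_r}\ge\beta/(8r^2)$ for all $r$. On this event, consider the term of $j_r$ in the minimum defining $w_{i^*}$.

- If $h_r\le L$, it is at least $\frac{\beta^2}{64r^4}(r/\beta)^{10}\ge\beta^{-8}/64$.
- Otherwise, it is at least $\tau^2e^{10L}\ge e^{8L}/9\ge\beta^{-8}/9$.

Hence $w_{i^*}\ge24/\beta$. The other weights, including $w_\perp$, have expected total at most 6. The failure probability is at most $\beta/4+6\beta/24=\beta/2$.

*Efficiency:* Each pivot at least halves $|R|$ in expectation, so pruning takes at most $2m$ expected queries. Computing $w_c$ takes $m$ more. Given $u$, the expected number of trials is $\sum\bar w/\sum w\le1+\sum_{i\in[m]\setminus\{c\}}\bar w_i$. This has mean at most 6, and each trial takes at most $m$ queries. The other operations are bounded in the same way. □

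## 4. Instance-Optimal Hypothesis Selection via Private Tournaments

**Theorem 4.1.** *For every finite class $\mathcal H$,*

$$\mathrm{SC}\asymp\begin{cases}\mathrm{Pair}+\mathrm{List}(e^k,e^{-k}),&\varepsilon\le1,\\[4pt]\mathrm{Pair}+\mathrm{List}(1,\beta)+\displaystyle\max_{1\le t\le k}\mathrm{List}(e^{\varepsilon t},e^{-t}),&\varepsilon>1.\end{cases}$$

*The upper bound is attained by running Algorithm 1 on a suitable tournament. After data-independent preprocessing, the expected running time is $O(mn)$ for $\varepsilon\le1$ and $O(mn\log n)$ for $\varepsilon>1$.*

Sections 4.1 and 4.2 construct two pairwise tests, Section 4.3 combines them, and Section 4.4 proves the lower bound.

### 4.1. The Clamped Test

**Lemma 4.2.** *Let $\varepsilon\le1$. There is a tournament $C$ on $n=\lceil7000\,\mathrm{Pair}\rceil$ samples with the following property. For each $i$, the other indices have a fixed ordering $j_1,\dots,j_{m-1}$ such that*

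$$\Pr_i[C(i,j_r)<\mu_r]\le e^{-100\min\{h_r,k\}}.$$

*Proof.* Let $h_{ij}$ be the largest $h\in(0,k]$ with $\mathrm{Pair}\cdot D_{\lambda(h)}(H_i,H_j)\ge h$. By (2) and the monotonicity of $D_{\lambda(h)}/h$, any $r$ indices other than $i$ include some $j$ with $h_{ij}\ge\min\{h_r,k\}$. Ordering by increasing $h_{ij}$ therefore gives $h_{ij_r}\ge\min\{h_r,k\}$.

For a pair $i\ne j$, write $\lambda:=\lambda(h_{ij})\le1$, $\phi:=[\log(H_i/H_j)]_{-\lambda}^\lambda$ and $D:=D_\lambda(H_i,H_j)$. We take $\phi=0$ where both densities vanish. Set

$$C(i,j):=\frac1{2\lambda}\sum_{v=1}^n\Big(\phi(x_v)-\frac{\mathbb E_i\phi+\mathbb E_j\phi}2\Big).$$

This matrix is anti-symmetric and has sensitivity 1. Under $H_i$, the sum has mean $nD/2$. Since $|\phi|\le1$, we have $|H_i-H_j|\ge H_i|\phi|/2$ pointwise, so $\mathbb E_i\phi^2\le2D$. Bernstein's inequality gives

$$\Pr_i\Big[C(i,j)<\frac{nD}{8\lambda}\Big]\le\exp\Big(-\frac{(nD/4)^2}{2(2nD+nD/6)}\Big)\le e^{-nD/70}.$$

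Finally, $nD\ge7000h_{ij}$, and for $j=j_r$ we have $h_{ij}/\lambda=\min\{h_{ij}/\varepsilon,k\}\ge\mu_r/20$. □

These error bounds stop improving at $e^{-100k}$, so a union bound can handle only $e^{O(k)}$ opponents. The next test deals with the rest.

### 4.2. The Trimmed Test

We first replace an arbitrary list decoder by a likelihood rule. For positive weights $\pi$ and a sample $x$, define the *odds against $i$* by

$$O_i(x):=\sum_{j\ne i}\frac{\pi_j\prod_vH_j(x_v)}{\pi_i\prod_vH_i(x_v)}.$$

**Lemma 4.3.** *Suppose a procedure on $n_0$ samples outputs $\Lambda$ with $\Pr_i[i\notin\Lambda]\le\eta$ and $\mathbb E_i|\Lambda\setminus\{i\}|\le\ell'$ for all $i$, where $\eta,\ell'>0$. Let $s:=2\ell'/\eta$. Then there are positive weights with $\Pr_i[O_i>s]\le4\eta$ for all $i$, on $n_0$ samples.*

*Proof.* Fix any weights. A change of measure on the event $O_i>s/2$ gives

$$\pi_i\Pr_i[i\in\Lambda,\ O_i>s/2]\le\frac2s\sum_{j\ne i}\pi_j\Pr_j[i\in\Lambda].$$

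Summing over $i$ and adding the probability of a miss,

$$\sum_i\pi_i\Pr_i[O_i>s/2]\le\Big(\eta+\frac{2\ell'}s\Big)\sum_i\pi_i=2\eta\sum_i\pi_i.\tag{5}$$

Start with all weights equal to 1. While some $i$ has $\Pr_i[O_i>s]>4\eta$, double $\pi_i$. After each such step, $\Pr_i[O_i>s/2]>4\eta$, and raising other weights preserves this inequality. By (5), the indices that have ever been doubled carry less than half of the total weight. Their weight is thus less than that of the others, which is at most $m$. Each doubling adds at least 1 to it, so the process stops within $m$ steps. □

Likelihood ratios have unbounded sensitivity. To control it, we slide a window along the sorted log-likelihood ratios and count the windows that favor $i$ overwhelmingly.

**Lemma 4.4.** *Let $t\ge\log4$ and $\ell\ge1$, and let $q\ge2$ and $1\le K\le qt$ be integers. There is a sensitivity-1 matrix $W$ on $O(q\log q)\cdot\mathrm{List}(\ell,e^{-t})+2K$ samples, with entries in $[-K,K]$ and $W(i,j)\le-W(j,i)$, such that the following hold under each $H_i$ with probability at least $1-e^{-4t}$.*

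1. *$W(j,i)=-K$ for all $j\ne i$.*
2. *$W(i,j)=K$ for all $j\neq i$, with at most $\ell^2(qe^t)^{24}$ exceptions. If $\ell=1$, there are no exceptions.*

*Each entry can be computed in time linear in the number of samples.*

*Proof. Construction:* Put $\xi:=qe^t\ge8$ and $\eta:=\xi^{-8}$.

- If $\ell>1$, take the union of $\lceil8+8\log q\rceil\le8q$ independent lists. Lemma 4.3 applies with $\ell'=8q\ell$, so $s\le\ell\xi^{10}$.
- If $\ell=1$, use (4) to reduce the error to $\xi^{-13}$ with $O(\log q)$ runs. Lemma 4.3 applies with $\ell'=\xi^{-13}$, so $s=2\xi^{-5}$.

In both cases we obtain weights $\pi$ for $n_0=O(\log q)\cdot\mathrm{List}(\ell,e^{-t})$ samples. Let $\bar s:=\max\{1,s\}$.

Take $n:=qn_0+2K-1$ samples. For a pair $(i,j)$, sort the values $z_v:=\log H_i(x_v)-\log H_j(x_v)$ as $z_{(1)}\le\dots\le z_{(n)}$. We read $\log0$ as $-\omega$ for a formal number $\omega$ larger than every real, so that all sums are defined. For $a=1,\dots,2K$, let

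$$T_a:=q\log\frac{\pi_i}{\pi_j}+\sum_{v=a}^{a+qn_0-1}z_{(v)},\qquad W(i,j):=|\{a:T_a>q\log\bar s\}|-K.$$

Exchanging $i$ and $j$ negates and reverses the sequence $T_a$. Hence $W(j,i)=|\{a:T_a<-q\log\bar s\}|-K$, and $W(i,j)+W(j,i)\le0$.

*Sensitivity:* After one sample changes, the new order statistics satisfy $z'_{(v)}\le z_{(v+1)}$. So $T'_a\le T_{a+1}$ for $a<2K$, and the count grows by at most 1. The reverse direction is symmetric.

*Utility:* Let the samples come from $H_i$. For $U\subseteq[n]$ of size $n_0$, put $Z_j(U):=\log(\pi_i/\pi_j)+\sum_{v\in U}z_v$. Call $U$ *good* if

$$\sum_{j\ne i}e^{-Z_j(U)}\le s.\tag{6}$$

The left side is $O_i(x_U)$, so each $U$ is good with probability at least $1-4\eta$. By Markov's inequality, with probability at least $1-4\xi^{-4}\ge1-e^{-4t}/4$, at most a $\xi^{-4}$ fraction of the sets $U$ are not good. Assume this event. The rest of the argument is deterministic.

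Fix $j$ and $a$, and let $V$ be the set of $qn_0$ sample positions used in $T_a$. The fraction of sets $U$ contained in $V$ is

$$\prod_{v=1}^{2K-1}\frac{(q-1)n_0+v}{qn_0+v}\ge(1-1/q)^{2K}\ge e^{-4t}.$$

In any partition of $V$ into $q$ blocks of size $n_0$, the values $Z_j$ of the blocks sum to $T_a$. So some block has $Z_j\le T_a/q$. Averaging over partitions, at least a $1/q$ fraction of the sets $U\subseteq V$ have this property. Since $e^{-4t}/q\ge2\xi^{-4}$, at least a $\xi^{-4}$ fraction of all $U$ are good and have $Z_j(U)\le T_a/q$.

Applying (6) to one such $U$ gives $T_a\ge-q\log\bar s$. This holds for all $j$ and $a$, which proves item 1.

If $W(i,j)<K$, then some $T_a\le q\log\bar s$. In that case, at least a $\xi^{-4}$ fraction of all $U$ are good and have $e^{-Z_j(U)}\ge1/\bar s$. Summing (6) over the good sets shows that there are at most $\xi^4s\bar s$ such $j$. This is at most $\ell^2\xi^{24}$, and for $\ell=1$ it equals $2/\xi<1$. This proves item 2.

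*Efficiency:* The sequence $T_a$ is monotone, so we can binary search over $a$. Each step halves the ranges of ranks still possible for the two ends of the window. With linear-time selection, the total cost is $O(n)$. □

### 4.3. Combining the Tests

Given a tournament $C$ and a matrix $W$ from Lemma 4.4, define

$$(C\circ W)(i,j):=[C(i,j)]_{W(i,j)}^{-W(j,i)}.\tag{7}$$

This matrix is anti-symmetric. It has sensitivity 1 because maxima and minima preserve sensitivity. So it is again a tournament.

*Proof of the upper bound in Theorem 4.1 for $\varepsilon\le1$.* We prove the slightly stronger bound

$$\mathrm{SC}\lesssim\mathrm{Pair}+\mathrm{List}(e^{9k},e^{-k}).\tag{8}$$

By Theorem 3.1, it suffices to build a tournament in which the true index $i$ is a clear winner with probability at least $1-\beta/2$. Note that $k\ge L\ge\log(1/\beta)\ge\log4$.

If $k\ge h_{m-1}$, use $C$ from Lemma 4.2. The failure probability is at most $\sum_r(\beta/r)^{100}\le\beta/2$.

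If $k<h_{m-1}$, then $k\le2\,\mathrm{Pair}$ by (3). Compute $W$ from Lemma 4.4 with $t=k$, $\ell=e^{9k}$, $q=21$ and $K=\lceil20k\rceil$. Compute $C$ on separate samples, and let $M:=C\circ W$.

Condition on samples for $W$ that satisfy the conclusions of Lemma 4.4. There are at most $e^{18k}(21e^k)^{24}\le e^{95k}$ exceptional opponents. Every other opponent has $M(i,j)=K\ge\mu_{m-1}$, and the exceptional ones have $M(i,j)\ge\min\{C(i,j),K\}$. Since $C$ is independent of $W$, we need a union bound in Lemma 4.2 only over the exceptions. The total failure probability is at most

$$e^{-4k}+\sum_r(\beta/r)^{100}+e^{95k}e^{-100k}\le\beta/2.$$

Each entry of $M$ takes time $O(n)$, so the expected running time is $O(mn)$. □

For $\varepsilon>1$, we apply (7) at several scales. The details are in Appendix A.

*Remark 4.5* (Preprocessing). The algorithm needs the clamping levels, the expectations $\mathbb E_i\phi$, and the weights $\pi$. The first two are determined by pairwise integrals of the kind used in prior work. The weights can be found without knowing a list decoder. Run the doubling process of Lemma 4.3 with Monte Carlo estimates of accuracy $2\eta$, and double when the estimate exceeds $6\eta$. This gives $8\eta$ in place of $4\eta$, which is enough for Lemma 4.4. We only use $t\le h_{m-1}$, so this takes time $\mathrm{poly}(m,n,1/\beta)$ given sampling access to the hypotheses. Privacy holds for any choice of weights.

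### 4.4. Lower Bound

Fix an $(\varepsilon,\delta)$-DP algorithm on $n$ samples with error at most $\beta$, and let $a_i(x):=\Pr[\mathcal A(x)=i]$. For $0<\theta\le L$, define

$$g_{i,\theta}(x):=\frac1\varepsilon\log\big(1+(e^\theta-1)a_i(x)\big).$$

By (1), $(e^\theta-1)\delta\le e^\varepsilon-1$. Privacy then gives $1+(e^\theta-1)a_i(x)\le e^\varepsilon(1+(e^\theta-1)a_i(x'))$ for neighboring $x,x'$. Together with concavity of the logarithm, this shows that

$$g_{i,\theta}\text{ has sensitivity }1\qquad\text{and}\qquad g_{i,\theta}\ge(\theta/\varepsilon)\,a_i.\tag{9}$$

We apply two inequalities to these functions, one for each term.

**Lemma 4.6.** *If $G:\mathcal X^n\to\mathbb R$ has sensitivity $\lambda$, then $\mathbb E_{P^n}G-\log\mathbb E_{Q^n}e^G\le nD_\lambda(P,Q)$.*

*Proof.* For $n=1$, shift $G$ so that $\mathbb E_Qe^G=1$, which forces $|G|\le\lambda$. The left side is then $\int(PG-Q(e^G-1))$. Pointwise over $[-\lambda,\lambda]$, the integrand is maximized at $\phi=[\log(P/Q)]_{-\lambda}^\lambda$, where it is at most $(P-Q)\phi$.

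For $n>1$, the function $\psi(x):=\log\mathbb E_{Q^{n-1}}e^{G(x,\cdot)}$ has sensitivity $\lambda$. By induction, $\mathbb E_{P^n}G\le\mathbb E_P\psi+(n-1)D_\lambda(P,Q)$. Apply the case $n=1$ to $\psi$. □

The second inequality is the main step. Bounded differences only control $g$ to within $\sqrt n$. After exponential averaging over subsamples, its lower tail no longer depends on $n$.

**Lemma 4.7** (Subsampling inequality)**.** *Let $g:\mathcal X^n\to\mathbb R$ have sensitivity 1, and let $Y=(Y_{v,b})_{v\in[n],\,b\in\{0,1\}}$ be i.i.d. from $P$. For uniform $\sigma\in\{0,1\}^n$, let $Y^\sigma:=(Y_{v,\sigma_v})_{v\in[n]}$ and $F(Y):=\mathbb E_\sigma e^{g(Y^\sigma)}$. Then*

$$\mathbb E\big[F(Y)^{-1/8}\big]\le\exp\big(-\mathbb E_{P^n}g/8\big).$$

*Proof.* Let $n=1$ and assume $\mathbb Eg=0$. Put $A:=(g(Y_{1,0})+g(Y_{1,1}))/2$ and $B:=(g(Y_{1,0})-g(Y_{1,1}))/2$. Then $|A|\le1$, $|B|\le1/2$, and $\mathbb EA^2=\mathbb EB^2=:\nu$.

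We have $\log F=A+\log\cosh B$, where $B^2/3\le\log\cosh B\le B^2/2$. Hence $\mathbb E\log F\ge\nu/3$ and $\mathbb E(\log F)^2\le\mathbb E[2A^2+B^4/2]\le17\nu/8$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb EF^{-1/8}\le1-\frac\nu{24}+\frac{17\nu}{512}\le1.$$

For $n>1$, let $Y'$ consist of the last $n-1$ pairs, and put $\psi(x,Y'):=\log\mathbb E_\sigma e^{g(x,Y'^\sigma)}$. This has sensitivity 1 in $x$. With $X\sim P$,

$$\log\mathbb EF^{-1/8}\le\log\mathbb E_{Y'}e^{-\mathbb E_X\psi(X,Y')/8}\le\mathbb E_X\log\mathbb E_{Y'}e^{-\psi(X,Y')/8}\le-\mathbb Eg/8.$$

The three steps use the case $n=1$, the convexity of $f\mapsto\log\mathbb Ee^f$, and the induction hypothesis. □

*Proof of the lower bound in Theorem 4.1.* Clearly $\mathrm{List}(1,\beta)\le n$.

*Pairwise term:* Fix $i$ and $S$ as in (2), and let $h:=h_{|S|}\ge\log4$. Since $\sum_{j\in S}\mathbb E_ia_j\le\beta$, some $j\in S$ has $\mathbb E_ia_j\le e^{-h}$. Put $\theta:=\min\{h,L\}$, so that $\lambda(h)=\varepsilon h/\theta$.

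By (9), $G:=\lambda(h)g_{j,\theta}$ has sensitivity $\lambda(h)$, and $G\ge ha_j$. Since $h/\theta\ge1$, convexity gives

$$e^G=\big(1+(e^\theta-1)a_j\big)^{h/\theta}\le1+(e^h-1)a_j.$$

Lemma 4.6 with $P=H_j$ and $Q=H_i$ now yields $nD_{\lambda(h)}(H_i,H_j)\ge3h/4-\log2\ge h/4$. Thus $\mathrm{Pair}\le4n$.

*List term:* Fix $1\le t\le k$ and let $b:=\max\{1,\varepsilon\}\,t$. We show that $\mathrm{List}(e^b,e^{-t})\lesssim n$. For $t<17$, this follows from (4), so assume $t\ge17$. Given $2n$ samples $Y$, let $\bar a_i:=\mathbb E_\sigma a_i(Y^\sigma)$ and output

$$\Lambda:=\{i:\bar a_i\ge e^{-3b/4}/4\}.$$

As $\sum_i\bar a_i\le1$, we have $|\Lambda|\le4e^{3b/4}$.

Suppose the samples come from $H_i$, and apply Lemma 4.7 to $g:=g_{i,\varepsilon t}$. By (9), $\mathbb E_ig\ge3t/4$, so Markov's inequality gives

$$\Pr_i[F\le e^{t/4}]\le e^{t/32}e^{-3t/32}=e^{-t/16}.$$

The map $a\mapsto(1+(e^{\varepsilon t}-1)a)^{1/\varepsilon}$ is convex for $\varepsilon\le1$, which gives $F\le1+(e^t-1)\bar a_i$. It is concave for $\varepsilon>1$, which gives $F^\varepsilon\le1+(e^{\varepsilon t}-1)\bar a_i$. In both cases, $F>e^{t/4}$ implies

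$$\bar a_i>\frac{e^{b/4}-1}{e^b-1}\ge\frac{e^{-3b/4}}4,$$

so $i\in\Lambda$. The union of 16 independent such lists misses $i$ with probability at most $e^{-t}$. Its size is at most $64e^{3b/4}\le e^b$. Hence $\mathrm{List}(e^b,e^{-t})\le32n$. □

## 5. Explicit Bounds on the Sample Complexity

We now express the answer using divergences between single samples. For $\alpha\in(0,1)$, let $\mathsf R_\alpha(P\|Q):=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$ be the Rényi divergence. Define

$$\mathrm{Ball}:=\max_{S\subseteq[m]:\,\log|S|\ge4k}\ \sup_Q\ \frac{\log|S|}{\max_{i\in S}\mathsf R_{1-k/\log|S|}(H_i\|Q)},$$

with $\mathrm{Ball}:=0$ if there is no such $S$. Unlike in (2), the center $Q$ may be any distribution.

**Theorem 5.1.** *Let $\varepsilon\le1$ and $J:=\lceil\log_2(2+(\log m)/k)\rceil$. Then*

$$\mathrm{Pair}+\mathrm{Ball}\ \lesssim\ \mathrm{SC}\ \lesssim\ J\log(2J)\cdot(\mathrm{Pair}+\mathrm{Ball}).$$

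The proof is in Appendix B. We end by showing that the list term cannot be replaced by the non-private sample complexity.

**Proposition 5.2.** *Let $\varepsilon\le1$ and $\beta=1/4$, let $k$ be sufficiently large, and let $m=2^d$ for an integer $d\ge k^2$. There are two classes of size $m$ that both have non-private sample complexity $\Theta(k)$ and satisfy $\lambda\le D_\lambda(H_i,H_j)\le2\lambda$ for all $\lambda>0$ and $i\ne j$. The first has $\mathrm{SC}=\Theta(k)$ and the second has $\mathrm{SC}=\Theta(k^2)$.*

*Proof.* A sample from $H_i$ consists of a uniformly random subset of $[m]$ containing $i$, and an independent label. In the first class, the label is $i$ with its last $\lfloor k\rfloor$ bits deleted. In the second, it is $i$ with probability $1/k$ and blank otherwise. The subset excludes a given $j\ne i$ with probability $1/2$. This gives the bounds on $D_\lambda$, and hence $\mathrm{Pair}\asymp k$.

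The law of $n$ subsets is at most $2^n$ times the uniform law. So from the subsets alone, a list of size $\ell$ among $m'$ equally likely candidates succeeds with probability at most $2^n\ell/m'$.

In the first class, the label leaves $2^{\lfloor k\rfloor}$ candidates. Identifying one takes $\Theta(k)$ subsets, while $\mathrm{List}(e^k,e^{-k})=1$.

In the second class, the optimal error for lists of size $\ell$ lies between $(1-1/k)^n(1-2^n\ell/m)$ and $(1-1/k)^n$. Hence $\mathrm{List}(1,1/4)\asymp k$ and $\mathrm{List}(e^k,e^{-k})\asymp k^2$. Theorem 4.1 completes the proof. □

## A. Proofs for Section 4.3

We prove the upper bound of Theorem 4.1 for $\varepsilon>1$.

**Construction** Let $q:=10^5$ and $K^*:=\lceil\mu_{m-1}\rceil$. Then $K^*\le21k$, and $K^*\le40\,\mathrm{Pair}+1$ by (3). For $p\ge0$, put

$$t_p:=2^p\log(1/\beta),\qquad K_p:=\min\{\lfloor qt_p\rfloor,K^*\}.$$

Let $p^*$ be the first level with $K_{p^*}=K^*$. For $1\le p\le p^*$ we have $qt_{p-1}<K^*$, and so $1\le t_p\le k$.

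Let $W_p$ be the matrix from Lemma 4.4 with parameters $t_p,q,K_p$. We take $\ell=1$ for $p=0$ and $\ell=e^{\varepsilon t_p}$ for $1\le p\le p^*$. Compute each $W_p$ on a prefix of one common sample, whose size is then within the claimed bound. Starting from $M_{-1}:=0$, define the tournaments $M_p:=M_{p-1}\circ W_p$. Run Algorithm 1 on $M:=M_{p^*}$. Privacy follows from Theorem 3.1.

**Utility** Under $H_i$, the conclusions of Lemma 4.4 hold at all levels except with probability $\sum_pe^{-4t_p}\le\beta/2$. Assume that they do. The upper endpoint in (7) at level $p$ is then $K_p$, which is non-decreasing in $p$. So $M_p(i,j)$ is non-decreasing in $p$, and $M(i,j)\ge K_p$ unless $j$ is an exception at level $p$. Level 0 has no exceptions, and level $p\ge1$ has at most

$$e^{2\varepsilon t_p}(qe^{t_p})^{24}\le e^{303\varepsilon t_p}.$$

Fix $r\le m-1$, and let $p$ be the first level with $K_p\ge\mu_r$. If $p=0$, no opponent has $M(i,j)<\mu_r$. Otherwise,

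$$qt_p/4\le K_{p-1}<\mu_r\le20h_r/\varepsilon,$$

so $\log r=h_r-t_0>1249\,\varepsilon t_p$. Thus level $p$ has fewer than $r$ exceptions, and fewer than $r$ opponents have $M(i,j)<\mu_r$. Hence $i$ is a clear winner, and Theorem 3.1 bounds the total error by $\beta$.

**Efficiency** There are $O(\log n)$ levels, so each entry of $M$ takes time $O(n\log n)$. □

## B. Proofs for Section 5

We prove Theorem 5.1. Recall that $k\ge\log4$ when $\varepsilon\le1$.

**Lower bound** By Theorem 4.1, it suffices to show that $\mathrm{Ball}\le4n$ for $n:=\mathrm{List}(e^k,e^{-k})$. Fix $Q$ and a set $S$ with $h:=\log|S|\ge4k$, and put $\alpha:=1-k/h\ge3/4$.

When the list decoder is run on samples from $Q$, some $i\in S$ is listed with probability at most $e^{k-h}\le e^{-3h/4}$. Applying Hölder's inequality separately on the events $i\in\Lambda$ and $i\notin\Lambda$,

$$\Big(\int H_i^\alpha Q^{1-\alpha}\Big)^n\le(e^{-3h/4})^{1-\alpha}+(e^{-k})^\alpha\le2e^{-3k/4}\le e^{-k/4}.$$

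Thus $n\,\mathsf R_\alpha(H_i\|Q)\ge h/4$, as required.

**Upper bound** Let $N:=\mathrm{Ball}+k$. The next lemma shrinks the candidate set to the square root of its size.

**Lemma B.1.** *Let $r\ge e^{4k}$ be an integer and let $S\subseteq[m]$ have size at most $r^4$. There is a procedure on $n$ samples that lists at most $r^2$ indices and, for every $i\in S$, has*

$$\Pr_i[i\notin\Lambda]\le2e^{6k}\big(e^{-r/2}+e^{-nk/(4N)}\big).$$

*Proof.* Put $\alpha:=1-k/\log r\ge3/4$. For a probability vector $\pi$ on $S$, define

$$Z(\pi):=\int\Big(\sum_i\pi_iH_i^\alpha\Big)^{1/\alpha}\le1.$$

Let $Q$ be the integrand divided by $Z(\pi)$. Then $Z(\pi)^\alpha=\sum_i\pi_i\int H_i^\alpha Q^{1-\alpha}$. By the definition of $\mathrm{Ball}$, fewer than $r$ indices have $\mathsf R_\alpha(H_i\|Q)<(\log r)/N$. If $\max_i\pi_i\le1/(2r)$, these indices carry at most half of the mass, so

$$Z(\pi)\le Z(\pi)^\alpha\le\tfrac12+\tfrac12e^{-k/N}\le e^{-k/(4N)}.\tag{10}$$

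Now fix a prior $p$ on $S$. Start with $w_i:=p_i^\alpha$ and $\Lambda:=\emptyset$, and process each sample $x$ in two steps.

1. While $|\Lambda|<r^2$ and some $w_i$ exceeds $\frac1{2r}\sum_jw_j$, add $i$ to $\Lambda$ and set $w_i:=0$.
2. Read $x$ and multiply each $w_i$ by $H_i(x)^\alpha$.

Let $\nu$ count the samples read while $|\Lambda|<r^2$, and consider the potential

$$\Phi:=\Big(\sum_iw_i\Big)^{1/\alpha}\exp\Big(\frac{|\Lambda|}{2r}+\frac{\nu k}{4N}\Big).$$

Initially, $\Phi\le|S|^{(1-\alpha)/\alpha}\le e^{6k}$. Step 1 does not increase $\Phi$. In step 2, integrating over $x$ multiplies the first factor by $Z(w/\sum_jw_j)$, unless that factor is already zero. The bound (10) applies whenever $\nu$ increases. So the integral of the final $\Phi$ over $\mathcal X^n$ is at most $e^{6k}$.

At the end, either $|\Lambda|=r^2$ or $\nu=n$. Therefore

$$\sum_ip_i\Pr_i[i\notin\Lambda]=\int\sum_iw_i^{1/\alpha}\le\int\Big(\sum_iw_i\Big)^{1/\alpha}\le e^{6k}\big(e^{-r/2}+e^{-nk/(4N)}\big).$$

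This holds for every prior. The error vectors of randomized procedures form a convex subset of $\mathbb R^S$. By the separating hyperplane theorem, one of them has every coordinate at most twice this bound. □

If $m\le e^{9k}$, the theorem follows from (8), since the list term equals 1 and $\mathrm{Pair}\ge1/2$ by (3). Otherwise (3) gives $k\le2\,\mathrm{Pair}$, so $N\lesssim\mathrm{Pair}+\mathrm{Ball}$.

Let $r_1:=\lceil e^{4k}\rceil$ and $r_{p+1}:=r_p^2$. Then $r_J^4\ge m$. Starting from $S=[m]$, apply Lemma B.1 with $r=r_J,\dots,r_1$ in turn, passing each list to the next stage. Each stage uses $\lceil4N(7+\log(4J)/k)\rceil$ fresh samples.

The final list has size at most $r_1^2\le e^{9k}$. Since $e^{-r/2}\le r^{-3}$ for $r\ge256$, the total error is at most

$$2e^{6k}\sum_pr_p^{-3}+J\cdot\frac{2e^{6k}e^{-7k}}{4J}\le4e^{-6k}+\frac{e^{-k}}2\le e^{-k}.$$

Hence $\mathrm{List}(e^{9k},e^{-k})\lesssim J\log(2J)\,N$, and (8) completes the proof. □
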